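# Single-Sink Buy-at-Bulk Network Design with k Node-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-sink buy-at-bulk network design in undirected graphs when every demand must be carried on $k$ internally node-disjoint paths. If all edges share one concave cost function, scaled by length, we give a randomized $O(k^3)$ approximation. This is a constant for every fixed $k$, whatever the number of pipe types. One routing achieves the ratio for all concave functions at once, and we show that no such simultaneous guarantee can be below $\sqrt{k-1}/2$. If each edge has its own concave function, we give a deterministic $O(k^3\log D)$ approximation for integer demands of total $D\ge2$. To our knowledge, no polylogarithmic ratio has been published for $k\ge3$ in either model. Both algorithms rest on a theorem saying that when a node stops accepting paths, only $O(k)$ other terminals are much worse off.

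## 1 Introduction

Economies of scale push traffic onto a few large pipes, and without further constraints the best single-sink network is a tree. One failure in a tree can disconnect most of the demand. Operators therefore send each demand along several disjoint paths. We show that the classical approximation guarantees for single-sink design survive this requirement, for any fixed number of paths.

**Protected Access Network Design** Guha, Meyerson and Munagala [12] gave the first constant approximation for the Access Network Design problem of Andrews and Zhang [1]. They solve each layer of the network separately, starting from the original demand points, and then join consecutive layers. Costs change geometrically between layers, which pays for the detours. They asked whether their result extends to single-sink buy-at-bulk, and later showed that it does [13].

We consider the version in which each demand needs $k$ node-disjoint paths to the sink, so that it tolerates any $k-1$ failures of links or intermediate nodes. In undirected graphs with a common concave cost function we obtain an $O(k^3)$ approximation with high probability (Theorem 4.2). The algorithm never looks at the cost function, and its running time is polynomial even when $k$ is part of the input.

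**Concave Costs on Edges** The other direction proposed in [12] is network design with concave cost functions on the edges. When each edge has its own function and the demands are integers of total $D\ge 2$, we obtain an $O(k^3\log D)$ approximation (Theorem 5.1). For fixed $k$ and polynomially bounded demands this is $O(\log n)$, as in the algorithms of [17, 5] for a single path.

**Fans** With one path, a demand moves to one node of the next layer and follows that node onward. With $k$ paths it moves along a *fan* to $k$ different nodes, and two things go wrong. Following all $k$ nodes multiplies the cost by $k$ in every layer. Also, a node with an expensive onward route may lie at the end of very many fans.

We show that a demand need only pay for the most expensive end of its fan (Lemma 3.2). We then show that expensive ends can be avoided by all but $O(k)$ terminals per avoided node (Theorem 3.1). In our algorithms these facts take the place that load balanced facility location has in [12].

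### 1.1 Previous Results

For $k=1$, Goel and Post [11] construct one tree that is a constant approximation for every concave function. Meyerson, Munagala and Plotkin [17] give a logarithmic approximation for edge-dependent costs, derandomized through a linear program in [5]. See [10] for recent work on edge-dependent costs without protection.

Antonakopoulos, Chekuri, Shepherd and Zhang [2] introduced buy-at-bulk with protection. Their constant approximation for one sink requires $k=2$ and a single pipe type. For $h$ terminals, Chekuri and Korula [6] obtain $(\log h)^{O(b)}$ for $k=2$ with $b$ pipe types, and $2^{O(\sqrt{\log h})}$ for fixed $k$ with edge-dependent costs. Gupta, Krishnaswamy and Ravi [14] obtain a polylogarithmic ratio for two edge-disjoint paths and a common cost function. Chekuri and Jain [3] list a polylogarithmic ratio for $k\ge3$ as an open problem even for a common cost function. Their later polylogarithmic result [4] concerns two paths.

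If an edge costs the same at every positive load, the problem becomes rooted $k$-connectivity. This special case is already hard to approximate within some power of $k$, under a standard complexity assumption [8]. Apart from standard facts on flows and linear programming, the only result we use without proof is the following.

**Theorem 1.1 (Nutov [18])** *Given an undirected graph with nonnegative edge lengths, a root $r$ and a node set $S$, one can approximate within $O(k^2)$, in polynomial time, the shortest subgraph containing $k$ internally node-disjoint paths from every node of $S$ to $r$.*

Several ideas below are borrowed. The reduction to rent-or-buy functions and the choice of layers follow [11], and the sampling follows [15]. An integral form of Lemma 3.5 is due to Chuzhoy and Khanna [9]; see also [7]. Chekuri and Korula [6, 7] applied such bounds to rent-or-buy, essentially as in our Lemma 4.2. Our contributions are Lemma 3.2, Theorems 3.1 and 3.2, and their use to pass through many layers without compounding the loss.

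### 1.2 Organization of the Paper

Section 2 defines the problems. Section 3 develops the properties of fans by uncrossing dual solutions of minimum cost flow problems. Section 4 treats a common cost function, first one layer at a time and then all layers together. Section 5 treats edge-dependent costs.

## 2 Protected Network Design

The input is an undirected graph $G=(V,E)$, possibly with parallel edges, a sink $r$, an integer $k\ge1$, and terminals $T\subseteq V-r$ with positive integer demands $d_j$. Let $D=\sum_j d_j$.

A *route* for $j$ consists of $k$ paths from $j$ to $r$ that share no edge, and no node other than $j$ and $r$. We identify a route with its edge set, and assume that every terminal has one. A *routing* selects one route for each terminal. The *load* $x_e$ is the total demand of the terminals whose routes contain $e$. A *cost function* is a nondecreasing concave function $f$ with $f(0)=0$. There are two versions of the problem.

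UNIFORM-DESIGN**:** Edges have lengths $\ell_e\ge0$, and there is one cost function $f$. Minimize $\sum_e\ell_ef(x_e)$.

GENERAL-DESIGN**:** Each edge has a cost function $f_e$, which we can evaluate. Minimize $\sum_ef_e(x_e)$.

Given pipes of capacities $u_i$ and prices $c_i$, the cheapest way to carry $x>0$ units costs within a factor two of $\min_i(c_i+xc_i/u_i)$. Thus UNIFORM-DESIGN covers buy-at-bulk with any list of pipes, including Access Network Design.

Terminals may also ask for different numbers of paths, at most $k$. Solving each requirement separately and superimposing the routings loses one more factor of $k$, because cost functions are monotone and subadditive.

## 3 Fans

Fix edge lengths $\ell\ge0$. Let $j\ne r$ and $X\subseteq V\setminus\{j,r\}$. A *fan from $j$ to $X$* consists of $k$ paths that start at $j$, stop at their first node in $X\cup\{r\}$, and share no edge and no node other than $j$ and $r$. Its *ends* are the nodes of $X$ it reaches, so there are at most $k$ of them.

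For $H\subseteq E$, let $F_H(j,X)$ be the minimum length of such a fan in $H$, or $\infty$ if there is none. A route is a fan to $\emptyset$. Truncating paths shows that $F_H(j,X)\le F_H(j,\emptyset)$.

### 3.1 Potentials

Give each node $v$ a *port* $(v,e)$ for every incident edge $e$, and one spare port. We regard a node as the set of its ports and an edge as the set of its two ports. Nodes have length $\ell_v=0$. For a function $\pi$ on ports and $a\in V\cup E$, write
$$\operatorname{osc}_a\pi=\max_a\pi-\min_a\pi .$$

**Definition 3.1** *A $(j,X)$-potential is a function $\pi\ge0$ on ports that is constant on $j$, is zero on $r$, and has minimum zero on every node of $X$. Writing $\pi(j)$ for its value on $j$, we set*
$$\operatorname{val}_H(\pi)=k\,\pi(j)-\sum_{a\in V\cup H}(\operatorname{osc}_a\pi-\ell_a)^+ .$$

Let $Q$ be a fan from $j$ to $X$. Along each of its paths the potential falls from $\pi(j)$ to zero, possibly inside the last node. The paths share only $j$ and $r$, where $\pi$ is constant. Summing over the nodes and edges of $Q$ gives
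$$k\,\pi(j)\le\sum_{a\in Q}\operatorname{osc}_a\pi. \tag{1}$$

**Lemma 3.1** *$F_H(j,X)$ is the supremum of $\operatorname{val}_H$ over all $(j,X)$-potentials. If it is finite, it is attained by a potential that is identically zero on all but at most $k$ nodes of $X$.*

**Proof:** By (1), every fan $Q\subseteq H$ satisfies
$$\operatorname{val}_H(\pi)\le\ell(Q)-\sum_{a\in V\cup H,\ a\notin Q}(\operatorname{osc}_a\pi-\ell_a)^+ . \tag{2}$$

For the converse we build a directed network on the ports. For each $a\in V\cup H$ other than $j$ and $r$, add an arc $a^-\to a^+$ of capacity one and cost $\ell_a$. Add free uncapacitated arcs $p\to a^-$ and $a^+\to p$ for each port $p\in a$. Merge the ports of $j$ into a source. Merge the ports of $r$ and the spare ports of $X$ into a sink. Every fan gives a flow of value $k$, and every integral flow of value $k$ contains a fan. So the minimum cost of such a flow is $F_H(j,X)$.

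The dual program assigns numbers $y$ to the vertices of this network, with $y=0$ at the sink and $y$ nondecreasing along free uncapacitated arcs. It maximizes
$$k\,y(\text{source})-\sum_a\big(y(a^-)-y(a^+)-\ell_a\big)^+,$$
and it is unbounded if there is no flow. Replacing $y$ by $\max(y,0)$ does not lower the objective. The restriction $\pi$ of $y$ to the ports is then a potential with $\operatorname{osc}_a\pi\le y(a^-)-y(a^+)$. This proves the equality and the attainment.

Finally, apply (2) to an optimal fan and an optimal potential. A node of $X$ outside the fan has oscillation zero and minimum zero, so $\pi$ vanishes on it. ■

The next lemma replaces the triangle inequality. A maximum over the empty set is zero.

**Lemma 3.2** $F_H(j,\emptyset)\le F_H(j,X)+\max_{s\in X}F_H(s,\emptyset)$.

**Proof:** Assume $X\neq\emptyset$, and let $\pi$ be any $(j,\emptyset)$-potential. Let $\theta=\max_{s\in X}\min_s\pi$, attained at $s^*$. Split $\pi$ into $\pi'=\min(\pi,\theta)$ and $\pi''=(\pi-\theta)^+$. Then $\pi''$ is a $(j,X)$-potential, and $\pi'$ is an $(s^*,\emptyset)$-potential with $\pi'(s^*)=\theta$. Also $\pi(j)\le\theta+\pi''(j)$.

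For every $a$ we have $\operatorname{osc}_a\pi=\operatorname{osc}_a\pi'+\operatorname{osc}_a\pi''$. For nonnegative numbers, $(\alpha+\beta-\ell)^+\ge(\alpha-\ell)^++(\beta-\ell)^+$. Hence
$$\operatorname{val}_H(\pi)\le\operatorname{val}_H(\pi'')+\operatorname{val}_H(\pi')\le F_H(j,X)+F_H(s^*,\emptyset).$$
Take the supremum over $\pi$. ■

### 3.2 Uncrossing

Consider potentials $(\pi_j)_{j\in J}$, where $\pi_j$ is a $(j,X_j)$-potential. Call the family *separated* if each $\pi_j$ is identically zero on every node of $J-j$. Its *peaks* are the functions
$$h_j=\Big(\pi_j-\max_{i\in J-j}\pi_i\Big)^+ .$$
The peaks have disjoint supports and satisfy $0\le h_j\le\pi_j$. In a separated family $h_j=\pi_j$ on $j$, so $h_j$ is again a $(j,X_j)$-potential.

We obtain separated families by coloring. In a digraph of outdegree at most $k$, every subgraph has a vertex of total degree at most $2k$, so $2k+1$ colors suffice for a proper coloring. Suppose $J-j\subseteq X_j$ for all $j$, and take the potentials from Lemma 3.1. Draw an arc from $j$ to $i$ when $\pi_j$ is not identically zero on $i$. The color classes split the family into $2k+1$ separated families. From now on let
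$$\kappa=4k+2 .$$

**Lemma 3.3** *For every node or edge $a$,*
$$\sum_j\operatorname{osc}_ah_j\le2\ell_a+\sum_j(\operatorname{osc}_a\pi_j-\ell_a)^+ .$$

**Proof:** We find a set $I\subseteq J$ with $\sum_j\operatorname{osc}_ah_j\le\sum_{i\in I}\operatorname{osc}_a\pi_i$, such that $|I|\le2$ if $a$ is an edge. This suffices because nodes have length zero. Let $P$ be the set of $j$ for which $h_j$ is not identically zero on $a$. The cases $P=\emptyset$ and $|J|=1$ are trivial.

Suppose $P=\{j\}$. Let $m=\max_{i\ne j}\pi_i$, and let $\pi_i$ attain the maximum of $m$ on $a$. Since $m\ge\pi_i$, we have $\operatorname{osc}_am\le\operatorname{osc}_a\pi_i$. Also $\operatorname{osc}_ah_j\le\operatorname{osc}_a\pi_j+\operatorname{osc}_am$. Take $I=\{i,j\}$.

Suppose $P=\{j_1,\dots,j_t\}$ with $t\ge2$. The supports are disjoint, so $t\le|a|$ and each peak has minimum zero on $a$. Let $h_{j_s}$ attain its maximum on $a$ at the port $p_s$. With indices taken cyclically,
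$$\sum_s\operatorname{osc}_ah_{j_s}\le\sum_s\big(\pi_{j_s}(p_s)-\pi_{j_{s+1}}(p_s)\big)=\sum_s\big(\pi_{j_s}(p_s)-\pi_{j_s}(p_{s-1})\big)\le\sum_s\operatorname{osc}_a\pi_{j_s}.$$
Take $I=P$. ■

For $z\in[0,1]^H$, put $z_v=1$ on nodes and define $\|h\|_z=\sum_{a\in V\cup H}z_a\operatorname{osc}_ah$.

**Lemma 3.4** *If the peaks of a separated family satisfy $k\,h_j(j)\le\|h_j\|_z$ for all $j$, then $\sum_j\operatorname{val}_H(\pi_j)\le2\,\ell\cdot z$.*

**Proof:** Multiply Lemma 3.3 by $z_a\le1$ and sum over $a$. This gives
$$\sum_jk\,\pi_j(j)\le\sum_j\|h_j\|_z\le2\,\ell\cdot z+\sum_j\sum_{a\in V\cup H}(\operatorname{osc}_a\pi_j-\ell_a)^+ .$$
Move the last term to the left. ■

Say that $z\in[0,1]^H$ *supports* $j$ if some distribution over routes for $j$ in $H$ uses each edge $e$ with probability at most $z_e$.

**Lemma 3.5** *If $z$ supports every node of $S$, then $\sum_{j\in S}F_H(j,S-j)\le\kappa\;\ell\cdot z$.*

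**Proof:** Take optimal potentials from Lemma 3.1 and split them into $2k+1$ separated families. Averaging (1) over the random route for $j$ gives $k\,h_j(j)\le\|h_j\|_z$. Apply Lemma 3.4 to each family. ■

### 3.3 Avoiding Expensive Ends

We now forbid a set $Z$ of nodes as ends. Paths may still pass through them. Although one node can be an end of arbitrarily many shortest fans, few terminals depend on it.

**Theorem 3.1** *Suppose $H$ contains a route for every node of $S$. Let $Z\subseteq S$, $Y=S\setminus Z$ and $t\ge0$. At most $\kappa|Z|$ nodes $j\in Y$ satisfy both*
$$F_H(j,S-j)\le t/4\qquad\text{and}\qquad F_H(j,Y-j)>t .$$

**Proof:** For each such $j$ take an optimal $(j,Y-j)$-potential $\pi_j$ from Lemma 3.1. Its value exceeds $t$. Split these potentials into $2k+1$ separated families, and let $J$ index one of them. It suffices to show $|J|\le2|Z|$.

For $j\in J$ let $Q_j\subseteq H$ be a shortest fan from $j$ to $S-j$. Let $z$ be the indicator vector of $\bigcup_{j\in J}Q_j$, so that $\ell\cdot z\le|J|t/4$. A *cut for $j$* is a $\{0,1\}$-valued $(j,Y-j)$-potential that equals one on $j$ and is identically zero on $J-j$. Call $j$ *blocked* if it has a cut $\chi$ with $\|\chi\|_z<k$.

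We first show that at most $|Z|$ nodes are blocked. For each blocked $j$ choose a cut $\chi_j$ minimizing $\|\chi_j\|_z$. These cuts form a separated family, and the peak $\chi'_j$ is again a cut for $j$. Lemma 3.3, applied with all lengths zero, gives $\sum_j\|\chi'_j\|_z\le\sum_j\|\chi_j\|_z$. By minimality, $\|\chi'_j\|_z=\|\chi_j\|_z<k$ for every blocked $j$.

If $\chi'_j$ had minimum zero on every node of $Z$, it would be a $(j,S-j)$-potential. Then (1), applied to $Q_j$, would give $\|\chi'_j\|_z\ge k$. So $\chi'_j$ is identically one on some node of $Z$. The peaks have disjoint supports, so these nodes are distinct for distinct $j$, as required.

Now let $J'$ be the set of unblocked nodes, and let $h_j$ be the peaks of $(\pi_j)_{j\in J'}$. For $0\le y<h_j(j)$, the indicator of $\{h_j>y\}$ is a cut for $j$. Therefore
$$\|h_j\|_z=\int_0^\infty\big\|\mathbf 1[h_j>y]\big\|_z\,dy\ge k\,h_j(j).$$
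Lemma 3.4 yields $\sum_{j\in J'}\operatorname{val}_H(\pi_j)\le|J|t/2$. Each term exceeds $t$, so $|J'|\le|J|/2$. (If $t=0$, then $J'$ is empty.) Thus at least half of $J$ is blocked, and $|J|\le2|Z|$. ■

Give each node a *price* $p_s\ge0$, which stands for the length of its onward route. Following Lemma 3.2, define
$$P_H(j,X)=\min_{\theta\ge0}\Big(\theta+F_H\big(j,\{s\in X:p_s\le\theta\}\big)\Big).$$

**Theorem 3.2** *If $H$ contains a route for every node of $S$, then*
$$\sum_{j\in S}P_H(j,S-j)\le8\kappa\Big(\ell(H)+\sum_{s\in S}p_s\Big).$$

**Proof:** Fix $\theta>0$ and let $Z=\{s\in S:p_s>\theta\}$. If $P_H(j,S-j)>2\theta$, then $j\in Z$, or $F_H(j,S-j)>\theta/4$, or $j$ is counted by Theorem 3.1 with $t=\theta$. Hence
$$\#\{j:P_H(j,S-j)>2\theta\}\le(\kappa+1)\,\#\{s:p_s>\theta\}+\#\{j:F_H(j,S-j)>\theta/4\}.$$
Integrating over $\theta$ and using Lemma 3.5 gives
$$\tfrac12\sum_jP_H(j,S-j)\le(\kappa+1)\sum_sp_s+4\kappa\,\ell(H).$$
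■

## 4 The UNIFORM-DESIGN Problem

Let $\operatorname{cost}_M$ denote the cost of a routing under the rent-or-buy function $\min(x,M)$, and let $\mathrm{OPT}_M$ be its minimum. We will find one routing that is good for every $M$.

A *plan* consists of a *core* $K\subseteq E$ and sets $A_j\subseteq E$ such that $K\cup A_j$ contains a route for $j$, for every terminal $j$. Its *size* is $B=\ell(K)$ and its *rent* is $R=\sum_jd_j\ell(A_j)$.

A *$u$-sample* contains each terminal $j$ independently with probability $q_j=\min(1,d_j/u)$.

**Lemma 4.1** *For a $u$-sample $S$ and any finite nonnegative function $g$,*
$$\mathbf E\sum_{j\in T\setminus S}d_j\,g(j,S)\le u\;\mathbf E\sum_{j\in S}g(j,S-j).$$

**Proof:** The set $S-j$ is independent of whether $j\in S$. So terminal $j$ contributes $d_j(1-q_j)\,\mathbf E\,g(j,S-j)$ on the left and $uq_j\,\mathbf E\,g(j,S-j)$ on the right. Either $q_j=1$ or $d_j=uq_j$. ■

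### 4.1 Solving One Layer

**Lemma 4.2** *For $M\ge1$ we can compute in polynomial time a random plan with $\mathbf E[MB+k^2R]=O(k^3)\,\mathrm{OPT}_M$. For $M=1$ its rent is zero.*

**Proof:** Draw an $M$-sample $S$, and let $K$ be the subgraph given by Theorem 1.1. Put $A_j=\emptyset$ for $j\in S$. For the other terminals let $A_j$ be a shortest fan from $j$ to $S$. This is a plan by Lemma 3.2. If $M=1$, then $S=T$ and the rent is zero.

Take an optimal routing for $\operatorname{cost}_M$, with loads $x^*$, and let $U$ be the union of its routes for $S$. Edge $e$ lies in $U$ with probability at most $\min(1,x^*_e/M)$. So $\mathbf E\,\ell(U)\le\mathrm{OPT}_M/M$, and $\mathbf E[MB]=O(k^2)\,\mathrm{OPT}_M$. By Lemmas 4.1 and 3.5,
$$\mathbf E\,R\le M\,\mathbf E\sum_{j\in S}F_E(j,S-j)\le M\kappa\,\mathbf E\,\ell(U)\le\kappa\,\mathrm{OPT}_M.$$
■

### 4.2 Joining Two Layers

Let $\gamma=75\kappa$. The next lemma moves all terminals from one core to another. Each terminal may keep the edges it already rents, but all newly rented edges come from one short shared set.

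**Lemma 4.3** *Let $B,R>0$. Let $(K,(H_j))$ and $(K',(A_j))$ be plans of rent at most $R$, with $\ell(K)\le B$. In expected polynomial time we can find a set $N$ with $\ell(N)\le9B$ and a plan $(K',(H'_j))$ of rent at most $\gamma R$, such that $H'_j\subseteq H_j\cup N$ for every $j$.*

**Proof:** For $X\subseteq T$ write $K(X)=K\cup\bigcup_{s\in X}H_s$. This set contains a route for every terminal of $X$. Set the prices $p_s=\ell(A_s)$. Draw a $u$-sample $S$ with $u=R/B$, and let
$$N=K(S)\cup\bigcup_{s\in S}A_s .$$
Then
$$\mathbf E\,\ell(N)\le\mathbf E\Big[\ell(K(S))+\sum_{s\in S}p_s\Big]\le B+2R/u=3B. \tag{3}$$

Let $\ell'$ be zero on $K'$ and equal to $\ell$ elsewhere. For each $j$, find an $\ell'$-shortest route in $N\cup H_j\cup K'$, and let $H'_j$ be its part outside $K'$.

Every $s\in S$ has a route of $\ell'$-length at most $p_s$ in $N\cup K'$. So the sampled terminals contribute at most $R$ to the new rent. For $j\notin S$, the set $N\cup H_j$ contains $K(S+j)$. Apply Lemma 3.2 in $N\cup H_j\cup K'$, with lengths $\ell'$ and $X=\{s\in S:p_s\le\theta\}$. Minimizing over $\theta$ gives
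$$\ell(H'_j)\le P_{K(S+j)}(j,S).$$
Now use Lemma 4.1 with $g(j,X)=P_{K(X+j)}(j,X)$, followed by Theorem 3.2 and (3):
$$\mathbf E\sum_{j\notin S}d_j\,\ell(H'_j)\le u\;\mathbf E\sum_{j\in S}P_{K(S)}(j,S-j)\le8\kappa u\cdot3B=24\kappa R.$$

The expected rent is thus at most $25\kappa R$. By Markov's inequality, both required bounds hold with probability at least $1/3$. We repeat the sampling until they do. ■

### 4.3 The Algorithm

**Theorem 4.1** *Suppose we are given a list of plans that includes one of rent zero and one of size zero. In expected polynomial time we can find a routing such that*
$$\operatorname{cost}_M\le36MB+\gamma^2R$$
*for every $M>0$ and every listed plan, where $B$ and $R$ are the size and rent of that plan.*

**Proof:** Round each nonzero size up to an integer power of $2$, and each nonzero rent up to an integer power of $\gamma$. Keep one plan for each rounded pair that is minimal in the coordinatewise order. Number these pairs $(B_0,R_0),\dots,(B_t,R_t)$ by increasing rent, and call their cores $K_0,\dots,K_t$. Then $R_0=0$ and $B_t=0$. For $i<t$ we have
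$$B_i>0,\qquad R_{i+1}>0,\qquad B_{i+1}\le B_i/2,\qquad R_{i+1}\ge\gamma R_i.$$

We construct plans $(K_i,(H^i_j))$ of rent at most $\gamma R_i$, starting with plan $0$ itself. Since $\gamma R_i\le R_{i+1}$, we may apply Lemma 4.3 to the current plan and plan $i+1$, with $B=B_i$ and $R=R_{i+1}$. This gives the next plan and a set $N_i$ with $\ell(N_i)\le9B_i$ and $H^{i+1}_j\subseteq H^i_j\cup N_i$. At the end, each terminal $j$ takes a route in $K_t\cup H^t_j$.

For every $i$, this route lies in
$$H^i_j\cup\big(N_i\cup\dots\cup N_{t-1}\cup K_t\big).$$
The set in parentheses is the same for all terminals and has length at most $18B_i$. Charge its edges $M$ per unit length, and charge all other edges by their load. This gives $\operatorname{cost}_M\le18MB_i+\gamma R_i$. For each listed plan there is an $i$ with $B_i\le2B$ and $R_i\le\gamma R$. ■

**Theorem 4.2** *For any $0<\epsilon<1$, we can compute a routing for* UNIFORM-DESIGN *in expected time polynomial in the input size and $\log(1/\epsilon)$. With probability at least $1-\epsilon$, it is an $O(k^3)$ approximation for all cost functions $f$ simultaneously.*

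**Proof:** Let $M$ range over $1,2,4,\dots,2^{\lceil\log_2D\rceil}$. For each $M$, run Lemma 4.2 repeatedly and keep the plan minimizing $MB+k^2R$. Each run is within twice the expectation with probability at least $1/2$. So $O(\log(2D/\epsilon))$ runs per value ensure, with probability at least $1-\epsilon$, that $MB+k^2R=O(k^3)\,\mathrm{OPT}_M$ for all these $M$.

Add a plan with an empty core, in which each $A_j$ is a route, and apply Theorem 4.1. Since $\gamma^2=O(k^2)$, the routing has $\operatorname{cost}_M=O(k^3)\,\mathrm{OPT}_M$ for these powers of two. Rounding $M$ up extends this to every integer $1\le M\le D$ at the loss of a factor two.

Given $f$, let $\Delta_M=f(M)-f(M-1)$ for $1\le M\le D$, and let $\Delta_{D+1}=0$. For integers $0\le x\le D$,
$$f(x)=\sum_{M=1}^D(\Delta_M-\Delta_{M+1})\min(x,M),$$
and the coefficients are nonnegative. Our cost under $f$ is this combination of the values $\operatorname{cost}_M$. The optimum under $f$ is at least the same combination of the values $\mathrm{OPT}_M$. ■

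### 4.4 The Dependence on k

A simultaneous guarantee must grow polynomially with $k$. The example uses free paths to occupy nodes, in the spirit of the reduction of Lando and Nutov [16].

**Theorem 4.3** *For every $k\ge2$ there is an instance in which every routing has ratio at least $\sqrt{k-1}/2$ for one of the functions $f(x)=x$ and $f(x)=\min(x,1)$.*

**Proof:** Take $h=k-1$ terminals of unit demand. Join them to each other, to $r$, and to a hub $v$ by edges of length zero. Add an edge $vr$ of length $\sqrt h$. Give each terminal a private two-edge path to $r$ of total length one.

In a route for $j$, at most one path is the edge $jr$, and at most $h-1$ paths visit other terminals. So the route contains either the private path of $j$ or the edge $vr$. Either choice extends to a route using edges of length zero. Hence the optimum is at most $h$ for $f(x)=x$, and at most $\sqrt h$ for $f(x)=\min(x,1)$.

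If at least half of the routes contain $vr$, the first cost is at least $h\sqrt h/2$. Otherwise the second cost is at least $h/2$. ■

## 5 The GENERAL-DESIGN Problem

**Reduction to Two Costs** We use the standard model in which an edge costs $c_e+\ell_ex$ at load $x>0$. Replace each original edge $e=uv$ by a new node $m_e$, a free edge $m_ev$, and one edge $um_e$ for each power of two $t\le D$. The edge for $t$ has $c=f_e(t)$ and $\ell=f_e(t)/t$. A route uses at most one of these parallel edges.

A load $x$ with $t\le x<2t$ can be placed on the edge for $t$ at cost at most $3f_e(x)$. Conversely, $f_e(x)\le f_e(t)(1+x/t)$ for every $t$, and $f_e$ is subadditive. So a routing in the new graph maps back at no greater cost. The reduction loses a factor of three.

We solve the linear program
$$\text{Minimize}\quad c\cdot z+\sum_jd_j\,\ell\cdot y^j\qquad\text{subject to}\quad y^j\le z\le\mathbf 1\quad\forall j.$$
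Here $y^j$ lists the amounts sent through the edges by a flow of value $k$ in the network of Lemma 3.1, with source $j$ and $X=\emptyset$. Such a flow is a convex combination of integral flows, so $y^j$ supports $j$. Let $\Lambda\le\mathrm{OPT}$ be the optimal value, and put $L_j=\ell\cdot y^j$.

If $D\le k$, give each terminal its shortest route under $c+d_j\ell$. Each route costs at most $\Lambda$, so the total is at most $k\Lambda$. From now on assume $D>k$.

**Classes** Let $b=8\kappa+1$. Sort the terminals by nonincreasing $L_j$, and let $W_j$ be the total demand up to and including $j$. For $0\le q\le\lceil\log_bD\rceil$ define
$$C_q=\{j:b^{q-1}<W_j\le b^q\}.$$
The total demand of $C_q$ is at most $b^q$. Let $L^{(q)}$ be the largest $L_j$ in $C_q$, or zero if $C_q$ is empty.

**Lemma 5.1** $\sum_qb^qL^{(q)}\le2b\sum_jd_jL_j$.

**Proof:** Consider the step function equal to $L_j$ on $(W_j-d_j,W_j]$. It is nonincreasing, and its integral is $\sum_jd_jL_j$. If $C_q$ is nonempty, the function is at least $L^{(q)}$ on $(b^{q-2},b^{q-1}]$. These intervals are disjoint, and the one for $q$ has length at least $b^q/(2b)$. ■

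**Algorithm and Analysis** We work in rounds, keeping a set of active terminals and a parameter $\mu$. Initially all terminals are active and $\mu=1$. Let $S$ be the active set at the start of a round. We maintain the invariant
$$|S\cap C_q|\le n_q:=b^q/\mu\qquad\text{for all }q. \tag{4}$$

During the round, fans are measured by the weight $w=c+\mu\ell$. Let $\phi_j$ be the minimum weight of a fan from $j$ to $S-j$, and set
$$\tau_q=\frac{32}{n_q}\sum_{j\in S\cap C_q}\phi_j .$$
We process the classes in increasing order of $q$, skipping those with $|S\cap C_q|\le(1-1/\kappa)n_q$. For each other class we do the following.

1. For each $j\in S\cap C_q$, compute a lightest fan $Q_j$ from $j$ to the other members of $S$ in classes $q,q+1,\dots$.
2. Call $j$ *eligible* if $w(Q_j)\le\tau_q$ and $j$ is not an end of a fan bought earlier in this round.
3. Choose at least a $1/(2k+1)$ fraction of the eligible terminals so that none is an end of another's fan, using the coloring from Section 3.2. Buy their fans and make them inactive.

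We then divide $\mu$ by $1-1/\kappa$. Steps 2 and 3 ensure that the ends of every fan bought in a round are still active after that round. When no terminal is active, each terminal takes its $\ell$-shortest route in the set $N$ of bought edges.

**Lemma 5.2** *Each round preserves (4) and satisfies $\sum_qn_q\tau_q\le64b\kappa\Lambda$.*

**Proof:** The coordinatewise maximum $z'=\max_{j\in S}y^j$ supports all of $S$. By (4) and Lemma 5.1,
$$w\cdot z'\le c\cdot z+\mu\sum_{j\in S}L_j\le c\cdot z+\sum_qb^qL^{(q)}\le2b\Lambda .$$
Lemma 3.5 gives $\sum_{j\in S}\phi_j\le2b\kappa\Lambda$, which proves the second claim.

A skipped class already satisfies (4) for the next round. Consider any other class $q$, and let $Z$ be the part of $S$ in classes below $q$. By (4),
$$|Z|\le n_q/(b-1)=n_q/(8\kappa).$$
A member of $S\cap C_q$ can fail to be eligible in three ways.

- It has $\phi_j>\tau_q/4$. By the definition of $\tau_q$, there are at most $n_q/8$ such terminals.
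- It has $\phi_j\le\tau_q/4$ and $w(Q_j)>\tau_q$. By Theorem 3.1, there are at most $\kappa|Z|\le n_q/8$ such terminals.
- It is an end of a fan bought earlier in the round. There are at most $k|Z|\le n_q/32$ such terminals.

Since $|S\cap C_q|>(1-1/\kappa)n_q\ge5n_q/6$, more than $n_q/2$ terminals are eligible. At least $n_q/\kappa$ of them become inactive, which restores (4). ■

**Theorem 5.1** GENERAL-DESIGN *with integer demands of total $D\ge2$ has a deterministic polynomial-time $O(k^3\log D)$ approximation.*

**Proof:** By (4), no terminal is active once $\mu>bD$. So there are $O(\kappa\log(bD))=O(k\log D)$ rounds. In each round, the fixed cost $c$ of the fans bought is at most $\sum_qn_q\tau_q$.

Let $\mu_i$ and $\tau_{i,q}$ be the values in round $i$. We claim that a terminal $j\in C_q$ active at the start of round $i$ has a route in $N$ of $\ell$-length at most
$$\sum_{i'\ge i}\ \sum_{q'\ge q}\tau_{i',q'}/\mu_{i'} .$$
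We use backward induction on $i$. If $j$ stays active in round $i$, the bound for round $i+1$ applies. Otherwise its fan has $\ell$-length at most $\tau_{i,q}/\mu_i$. The ends of this fan stay active and lie in classes $q'\ge q$. Lemma 3.2, with $X$ the set of ends, completes the induction.

Class $q$ has demand at most $b^q$. So in the resulting bound on the demand-weighted length of all routes, one round contributes at most
$$\sum_qb^q\sum_{q'\ge q}\tau_{q'}/\mu\le2\sum_{q'}n_{q'}\tau_{q'} .$$
By Lemma 5.2, each round accounts for $O(k^2)\Lambda$ in fixed and routing costs together. The total is $O(k^3\log D)\Lambda$. ■

## Open Problems

The best simultaneous ratio for UNIFORM-DESIGN lies between $\Omega(\sqrt k)$ and $O(k^3)$, and the right exponent is unknown. For a given cost function, the problem may be no harder than rooted $k$-connectivity. For GENERAL-DESIGN with very unequal demands, we do not know whether $\log D$ can be replaced by the logarithm of the number of terminals.

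## References

[1] M. Andrews and L. Zhang. The access network design problem. *FOCS*, 1998.

[2] S. Antonakopoulos, C. Chekuri, B. Shepherd, and L. Zhang. Buy-at-bulk network design with protection. *Mathematics of Operations Research*, 36(1):71–87, 2011.

[3] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. *ESA*, 2024. arXiv:2404.16725.

[4] C. Chekuri and R. Jain. A polylogarithmic approximation for buy-at-bulk network design with protection. 2026.

[5] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. *SODA*, 2001.

[6] C. Chekuri and N. Korula. Single-sink network design with vertex connectivity requirements. *FSTTCS*, 2008.

[7] C. Chekuri and N. Korula. A graph reduction step preserving element-connectivity and applications. *ICALP*, 2009. arXiv:0902.2795.

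[8] J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta. Approximating rooted Steiner networks. *SODA*, 2012.

[9] J. Chuzhoy and S. Khanna. Algorithms for single-source vertex connectivity. *FOCS*, 2008.

[10] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[11] A. Goel and I. Post. One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *FOCS*, 2010. arXiv:1004.2291.

[12] S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. *FOCS*, 2000.

[13] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. *STOC*, 2001.

[14] A. Gupta, R. Krishnaswamy, and R. Ravi. Tree embeddings for two-edge-connected network design. *SODA*, 2010.

[15] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), 2007.

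[16] Y. Lando and Z. Nutov. Inapproximability of survivable networks. *Theoretical Computer Science*, 410, 2009.

[17] A. Meyerson, K. Munagala, and S. Plotkin. Cost-Distance: Two metric network design. *FOCS*, 2000.

[18] Z. Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 9(1), 2012.
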